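# Split, Don't Contract: A Short Proof of the Local Optima Bound for First-Order Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill-climbing over dependency trees stops when no single change of head improves the tree. Zhang et al. (2014) showed that a first-order scoring function on $n$ words has at most $2^{n-1}$ such local optima, and that this bound is tight. Their argument recursively contracts cycles. We give a short, complete proof that never modifies the graph: a) we obtain the upper bound by covering any set of two or more local optima with two subsets, each of which agrees on the head of one more word; b) we obtain tightness by listing the local optima when every arc is scored by the position of its head. The bound holds when no word has two equally scored heads, and for arbitrary scores under any fixed tie-breaking rule. Without a convention on ties it is false.

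## 1 Introduction

A greedy dependency parser starts from some tree and reattaches one word at a time while the score improves. How often it must be restarted depends on the trees at which it can get stuck. For first-order scores, Zhang et al. (2014) settled the worst case: at most $2^{n-1}$ of the $(n+1)^{n-1}$ trees are locally optimal, and this number can be attained.

Their proof follows the Chu-Liu-Edmonds algorithm. It gives every word its best head, finds a cycle, and uses a reachability property of trees to argue that a local optimum keeps all but one arc of that cycle. For each choice of the omitted arc, it builds a contracted graph with new scores. The local optima of these graphs must then be matched with those of the original, a step that is stated without proof. Finally, it solves a recurrence that is maximized over cycle lengths.

In this paper, we show that contraction can be avoided altogether. We bound the size of an arbitrary *set* of local optima, and give every word the best head that it receives *within that set*. A cycle of these heads contains two words on which the set disagrees, and every tree in the set gives at least one of the two its best head. The set is therefore covered by two subsets with fewer disagreements, and the bound follows by doubling. The graph and the scores stay fixed throughout, so there is no correspondence between graphs to verify. The proof, given in full in the Appendix, uses no outside results.

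## 2 Related Work

**Counting Local Optima** The theorem is due to Zhang et al. (2014), and theirs is the only earlier proof that we know of. We take from it the idea of examining a cycle of best heads, of which a local optimum omits exactly one arc. What we add is the choice of best heads relative to a set of trees, the resulting induction on disagreements, and an explicit tight example without ties. Their recursion also counts the local optima of a given sentence, a task that we do not address.

**Optimum Branchings** Cycles of best incoming arcs go back to Chu and Liu (1965) and Edmonds (1967). The fact that a tree which cannot swap in any missing arc of a cycle misses exactly one is essentially the key lemma in Karp's (1971) derivation of their algorithm. We reprove it in Steps 1 and 3, in a form that also produces the cycle. Splitting a set of trees according to whether they use an arc is a standard device in enumeration (Gabow and Myers, 1978). Working with each node's ranking of its incoming arcs, in place of scores, is standard in the study of popular arborescences (Kavitha et al., 2023).

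## 3 Method

### 3.1 Preliminaries

We number the words $1,\dots,n$, where $n\ge 1$, and denote the root by $0$. A *tree* $y$ assigns to each word $m$ a head $y(m)\in\{0,\dots,n\}\setminus\{m\}$ without creating a cycle. As in Zhang et al. (2014), trees may be non-projective and the root may have several children. A first-order scoring function has the form

$$S(y)=\sum_{m=1}^{n}S_{arc}(y(m),m).$$

Let $D_y(m)$ be the subtree of $m$ in $y$, that is, $m$ together with its descendants. Changing the head of $m$ to $h$ yields a tree exactly when $h\notin D_y(m)$. Indeed, a head inside the subtree closes a cycle, while a head outside it has a path to the root that avoids $m$.

### 3.2 Local Optima

We say that $m$ *prefers* $h$ to $h'$ if $S_{arc}(h,m)>S_{arc}(h',m)$. If $m$ has equally scored heads, we order them in an arbitrary fixed way, so that its preferences form a strict total order. A tree $y$ is *locally optimal* if no word can move to a head it prefers while keeping a tree. Equivalently,

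$$\text{for every word } m,\text{ all heads that } m \text{ prefers to } y(m) \text{ lie in } D_y(m). \tag{1}$$

**Ties** If no word has equally scored heads, (1) says exactly that no single change of head raises $S$. This is the definition of Zhang et al. (2014), whose upper bound argument tacitly excludes ties when it calls the heads on the cycle strictly better than the alternatives. Some convention is necessary: if all scores are zero, none of the $(n+1)^{n-1}$ trees can be improved, and this number exceeds $2^{n-1}$ for $n\ge2$.

Our convention also covers the other natural one. A tree for which every single change of head strictly lowers $S$ satisfies (1) however ties are broken. The bound below thus applies to these strict local optima for arbitrary scores.

## 4 Analysis

**Theorem 1** *Let $n\ge1$. (a) Any first-order scoring function on $n$ words, with ties (if any) broken in a fixed way, has at most $2^{n-1}$ locally optimal trees. (b) The scoring function $S_{arc}(h,m)=h$, under which no word has tied heads, has exactly $2^{n-1}$.*

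**An Example** We illustrate the splitting argument with $n=3$ and $S_{arc}(h,m)=h$. Written as $(y(1),y(2),y(3))$, the local optima are

$$(3,3,0),\quad(0,3,1),\quad(3,0,2),\quad(0,1,2).$$

The best heads in use are $(3,3,2)$, which form a cycle on words 2 and 3. The first two trees give word 2 its best head, and the last two do so for word 3. Among the last two trees alone, the best heads in use are $(3,1,2)$. These form a new cycle, through all three words, and words 1 and 2 now separate the two trees.

This shows why contraction is unnecessary. With best heads taken over the whole graph, we would meet the first cycle again and would have to remove it by contraction. With best heads taken over the current set of trees, it disappears by itself.

## 5 Conclusions

We have given a direct proof of the tight $2^{n-1}$ bound on first-order local optima, for scores without ties or with fixed tie-breaking. The upper bound rests on one observation: if a word does not get its best head, then following best heads from that word never leaves its subtree. The same argument shows that a set of local optima that disagree on only $k\ge1$ words has at most $2^{k-1}$ members, whatever the sentence length.

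## Appendix

**Proof of Theorem 1(a)** Call a word *disputed* in a set of trees if two of the trees give it different heads. We prove the following by induction on $k\ge1$. Part (a) is the case $k=n$.

> *A set $Y$ of locally optimal trees with at most $k$ disputed words has $|Y|\le 2^{k-1}$.*

We may assume that $|Y|\ge2$. For each word $m$, let $b(m)$ be the head that $m$ likes best among $\{y(m):y\in Y\}$. Say that $y\in Y$ *deviates* at $m$ if $y(m)\ne b(m)$. In that case $m$ prefers $b(m)$ to $y(m)$, so $b(m)\in D_y(m)$ by (1).

- **Step 1.** *If $y$ deviates at $m$, then $b$ maps $D_y(m)$ into itself.* Let $w\in D_y(m)$. If $y$ deviates at $w$, then $b(w)\in D_y(w)\subseteq D_y(m)$. Otherwise $w\ne m$, and so $b(w)=y(w)\in D_y(m)$.

- **Step 2.** *The map $b$ has a cycle $C$.* Since $|Y|\ge 2$, some tree deviates at some word. By Step 1, $b$ then maps a nonempty finite set of words into itself.

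- **Step 3.** *Every $y\in Y$ deviates at exactly one word of $C$.* It deviates at one or more, because it has no cycle. If it deviates at $u,v\in C$, then iterating $b$ leads from $u$ to $v$ and back. Step 1 gives $v\in D_y(u)$ and $u\in D_y(v)$, so $u=v$.

- **Step 4.** *The cycle $C$ contains two distinct disputed words $u$ and $v$.* Take any $y\in Y$, and let $u$ be the word of $C$ at which it deviates. By the definition of $b$, some $y'\in Y$ has $y'(u)=b(u)$, so $y'$ deviates at a different word $v\in C$. By Step 3, $y(v)=b(v)$. Thus $y$ and $y'$ differ at both $u$ and $v$.

In particular, $|Y|\ge2$ forces $k\ge2$, which settles the base case $k=1$. By Step 3, no tree deviates at both $u$ and $v$, so

$$Y=\{y\in Y: y(u)=b(u)\}\ \cup\ \{y\in Y: y(v)=b(v)\}.$$

The word $u$ is no longer disputed in the first set, and $v$ is no longer disputed in the second. Each set therefore has at most $k-1$ disputed words, and by induction $|Y|\le 2\cdot2^{k-2}=2^{k-1}$. ∎

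**Proof of Theorem 1(b)** Under $S_{arc}(h,m)=h$, every word prefers larger heads. Take any set $P$ with $\{0,n\}\subseteq P\subseteq\{0,\dots,n\}$. Attach each word in $P$ to the next smaller element of $P$, and attach all other words to $n$. The result is a tree whose path from $n$ to the root consists of $P$, so the $2^{n-1}$ choices of $P$ give distinct trees.

Each of these trees satisfies (1). A word outside $P$ has the largest head of all. For a word $m\in P$, the nodes outside its subtree are the elements of $P$ smaller than $m$, and its head is the largest of them. Hence there are at least $2^{n-1}$ local optima, and by (a) there are no more. ∎
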